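\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\usepackage[authoryear,round]{natbib}

\newcommand{\proofbegin}{\paragraph{Proof.}}
\newcommand{\proofend}{$\blacksquare$\bigskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Assessing the Consistency of a New Batch of Data:\\
Sharp Distribution-Free Bounds for the Delete-$k$ Test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\tableofcontents

\section{Introduction}

Let $X_1,\dots,X_n$ be a reference sample, and let $X_{n+1},\dots,X_{n+k}$ be
a later batch, summarized by a statistic $T$. We want a limit, computed from
the reference sample alone, that $T$ exceeds with probability $\alpha$ when the
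batch is consistent with the reference. Such a limit serves as a critical
value, as a control limit and as a prediction bound. The obvious candidate is
the upper $\alpha$-quantile of the values taken by $T$ on the $k$-subsets of the
reference sample. We call the resulting test the \emph{delete-$k$ test}. This
paper determines how far its level can be from $\alpha$, and how to correct it.

The question comes from \citet{MB}, who proposed to judge the effect of adding
$k$ observations to a sample mean by the effect of deleting $k$ observations.
Their Edgeworth expansions compare the marginal laws of the two effects and give
a difference $(k/n)x\phi(x)+o(k/n)$, where $\phi$ is the normal density. With
$k\sim n^a$ and $q$ moments, they need $a>2/q$ and Cram\'er's condition. For
the discrete data that motivate their work they need $a>2/3$, they exclude
lattice laws, and they suggest that a wider range may be possible. The level of
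the resampling test itself is not covered by these expansions.

Little seems to be known about this level in general. Expansions for the
delete-$k$ jackknife histogram \citep{Wu,BH} and for calibrated prediction
regions \citep{Beran} concern regular statistics or models, and the control
charts of \citet{AK} concern small groups. For an arbitrary statistic, three
standard arguments are available. Counting the subsets of the pooled data that
meet the batch bounds the error by $k^2/n$. For i.i.d.\ data, the inequality of
\citet{Hoeffding} gives $\mathcal O(\sqrt{k/n})$, as in the theory of
subsampling \citep{PR,RS}. Averaging over partitions into blocks gives a level of
at most about $2\alpha$ \citep{VW}. The recent general bounds of \citet{PK}
control the error through the distance between the resampling law and the true
law, which here is again typically of order $\sqrt{k/n}$.

Other procedures do have finite-sample guarantees, each at a price. The
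permutation test is exact, but its critical value is not available before the
batch is seen. One can cut the reference sample into disjoint blocks and use an
order statistic \citep{Wilks}, but the limit then depends on the cutting and can
be far more variable. The batch predictive inference of \citet{LTD} is valid
for all $k$, but it requires a monotone function of real scores and maximizes
that function over a set of rank vectors.

We show that the accuracy $k/n$ is almost universal. For every statistic, every
exchangeable law, every $\alpha$ and all $k\le n$, the level of the delete-$k$
test is within
\[
(\ell+2)\,\frac kn
\]
of $\alpha$, where $\ell^\ell=n/k$, so that $\ell\sim\log(n/k)/\log\log(n/k)$.
The factor $\ell$ cannot be removed. When $k\to\infty$ and $k/n\to0$, the largest
possible excess over $\alpha$ is equivalent to
\[
(1-\alpha)\frac kn\min(k,\ell)\ \text{ for exchangeable data},\qquad
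(1-\alpha)\frac kn\min(k,\ell/2)\ \text{ for i.i.d.\ data}.
\]
Both are attained by the sample mean of a variable with three values. We then
identify the general form of the correcting term $x\phi(x)$. It can be estimated
from the reference sample, and subtracting it, with a slight randomization,
leaves an error $o(k/n)$ \emph{uniformly over all statistics and all
exchangeable laws}. Finally, for the mean of i.i.d.\ data with a fixed law, we
expand the level in the whole range $a>2/q$, lattice laws included.

The main argument compares the test with the permutation test through the
spectrum of the Kneser graph. Separating the first nontrivial eigenspace of that
graph from the others is a familiar device in extremal set theory; see
\citet{Lovasz}, \citet{DT} and, for degrees in induced subgraphs, \citet{CEFL}.

Section~\ref{Sec:Def} sets up the problem and explains where the rate comes
from. Section~\ref{Sec:Main} states the theorems. Section~\ref{Sec:Test} turns
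them into procedures and discusses their scope. The proofs are in
Section~\ref{Sec:Proofs}.

\section{Definitions and Notations}
\label{Sec:Def}

\subsection{Definition of $p$ and $u$}

Throughout, $1\le k\le n$, $[n]=\{1,\dots,n\}$ and
\[
N=n+k,\qquad \lambda=k/n,\qquad \ell^\ell=1/\lambda\quad(\ell\ge1),\qquad
\delta=(\ell+2)\lambda .
\]
The observations take values in any measurable space, and $T$ is any measurable
symmetric real function of $k$ observations. For a $k$-subset $B$ of $[N]$ write
$T_B=T(X_i,\,i\in B)$, and let $A$ be the index set of the batch. With $U$ an
independent uniform variable on $[0,1]$, put
\begin{equation}\label{Eq:p}
p=\binom nk^{-1}\sum_{B\cap A=\emptyset}
\big(\one\{T_B>T_A\}+U\one\{T_B=T_A\}\big).
\end{equation}
The delete-$k$ test rejects when $p\le\alpha$. The variable $U$ only breaks ties.
Replacing it by $1$ preserves all upper bounds on the level. We write $u$ for the
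same average taken over all $k$-subsets of $[N]$, that is, for the permutation
$p$-value. The hypothesis $H_0$ is that $(X_1,\dots,X_N)$ is exchangeable.

When $T$ is the mean, let $Y_j$ be the mean of the first $j$ observations and
$Y^\star_{n-k}$ the reference mean after deleting $B$. The quantities compared by
\citet{MB} are
\[
Y_{n+k}-Y_n=\frac{k}{n+k}(T_A-Y_n),\qquad
Y_n-Y^\star_{n-k}=\frac{k}{n-k}(T_B-Y_n).
\]
Thus \eqref{Eq:p} is their resampling scheme with the deletion effects
multiplied by $(n-k)/(n+k)$. This rescaling makes the centering cancel, and it
gives the test a meaning for every $T$.

\subsection{The Disjointness Operator}
\label{Sec:K}

Under $H_0$ we may permute the observations at random and then condition on
their values. The data become a fixed \emph{population} $x_1,\dots,x_N$, and $A$
becomes uniform on the set $\Omega$ of $k$-subsets of $[N]$. Norms and inner
products of functions on $\Omega$ refer to the uniform probability.

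A \emph{cut} is a function $B\mapsto\one\{T_B>t\}+\theta\one\{T_B=t\}$ with
$0\le\theta\le1$. Cuts are totally ordered, and for each $\beta\in[0,1]$ there is
exactly one cut $f_\beta$ with mean $\beta$. The variable $u$ is uniform on
$[0,1]$, and $P(u\le\beta\mid A)=f_\beta(A)$. Let $Kf(A)$ be the average of $f$
over the $k$-sets disjoint from $A$. Then $p=Kf_u(A)$, and therefore
\begin{equation}\label{Eq:mono}
u\le\beta\ \Longrightarrow\ p\le Kf_\beta(A),\qquad\qquad
u\ge\beta\ \Longrightarrow\ p\ge Kf_\beta(A).
\end{equation}

The operator $K$ multiplies the linear part $L$ of $f_\beta$ by $-\lambda$, and
shrinks the higher parts by a factor $\lambda^2$ at least. So $p$ is roughly
$u-\lambda L(A)$. Now $L(A)$ is a sum of bounded terms with bounded variance, so
its tails are at worst Poisson, and it exceeds $\ell$ with probability at most
about $\ell^{-\ell}=\lambda$. This suggests an error $\lambda\ell$, reached when
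the batches near the critical value are precisely those with a large $L$.

\section{Level of the Delete-$k$ Test}
\label{Sec:Main}

\subsection{Without Distributional Assumptions}

\begin{theorem}\label{Theo:Universal}
Under $H_0$, for every statistic $T$ and every $\alpha\in[0,1]$,
\[
|P(p\le\alpha)-\alpha|\le\frac kn\,\min(k,\ \ell+2).
\]
The same bound holds for each of $P(p\le\alpha<u)$ and $P(u\le\alpha<p)$.
\end{theorem}

By the second statement, a limit fixed before the batch is seen reproduces the
decision of the permutation test with probability at least $1-2\delta$. For
$n=10^5$ and $k=100$ one has $\delta<0.0066$, whereas $k^2/n=0.1$.

\subsection{The Worst Case}

\begin{theorem}\label{Theo:Sharp}
Fix $\alpha\in(0,1)$, and let $k\to\infty$ and $k/n\to0$. Then
\[
\sup\,\{P(p\le\alpha)-\alpha\}\sim(1-\alpha)\,\frac kn\,m,\qquad
\sup\,\{\alpha-P(p\le\alpha)\}\sim\alpha\,\frac kn\,m,
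\]
where
\begin{itemize}
\item $m=\min(k,\ell)$ if the suprema are over all statistics and all
exchangeable laws;
\item $m=\min(k,\ell/2)$ if they are over all statistics and all i.i.d.\ laws.
\end{itemize}
These equivalences still hold if $T$ is required to be the mean and the
observations are required to take three real values.
\end{theorem}

Errors of order $\lambda m$ occur in both directions. Hence no deterministic
change of the nominal level can improve the order of the worst case.

\subsection{A Universal Correcting Term}

Assume $n\ge2k$. Let $\hat f_\beta$ be the cut with mean $\beta$ on the
$k$-subsets of the reference sample, and let $\hat g_i(\beta)$ be its mean over
those subsets that contain $i$. Put
\[
\hat v(\beta)=\frac{k(n-1)}{n(n-k)}\sum_{i=1}^n\big(\hat g_i(\beta)-\beta\big)^2 .
\]
Up to normalization this is an infinitesimal jackknife variance \citep{Efron}.
For $h>0$, and $U'$ independent and uniform on $[-1,1]$, define
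\begin{equation}\label{Eq:alphahat}
\hat\alpha=\alpha-\frac kn\,\frac{\hat v(\alpha+h)-\hat v(\alpha-h)}{4h}+hU'.
\end{equation}
This corrected level does not use the batch.

\begin{theorem}\label{Theo:Correction}
There is an absolute constant $C$ such that, under $H_0$, for every statistic
$T$ and every $\beta\in[0,1]$,
\begin{equation}\label{Eq:integrated}
\left|\int_0^\beta\{P(p\le s)-s\}\,ds-\frac{\lambda}{2}E\hat v(\beta)\right|
\le C\ell^2\lambda^2 .
\end{equation}
Moreover, if $\lambda^{2/3}\le h\le\frac12\min(\alpha,1-\alpha)$, then
\begin{equation}\label{Eq:corrected}
|P(p\le\hat\alpha)-\alpha|\le C\ell^2\lambda^2h^{-3/2}.
\end{equation}
In particular, $h=\lambda^{3/5}$ gives an error
$\mathcal O(\ell^2\lambda^{11/10})=o(k/n)$, uniformly in $T$ and in the law.
\end{theorem}

In integrated form, the correcting term is thus half the derivative of a
variance. For the mean of a large gaussian batch that variance is close to
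$\phi(z)^2$, where $z=\Phi^{-1}(1-\alpha)$, and half its derivative in $\alpha$ is
$z\phi(z)$.

\subsection{The Sample Mean Without Cram\'er's Condition}

\begin{theorem}\label{Theo:Mean}
Let $T$ be the mean, and let the $X_i$ be i.i.d.\ with a fixed nondegenerate law
such that $E|X_1|^q<\infty$ for some $q>2$. Suppose that $k/n\to0$ and
$k\ge n^a$ for some $a>2/q$. Then, with $z=\Phi^{-1}(1-\alpha)$,
\[
P(p\le\alpha)=\alpha+\frac kn\,z\phi(z)+o\left(\frac kn\right),
\]
uniformly for $\alpha$ in compact subsets of $(0,1)$.
\end{theorem}

Bounded variables, such as the log-likelihoods of DNA sites considered by
\citet{MB}, are covered for every $a>0$, with no smoothing. The theorem concerns
the level of the test \eqref{Eq:p}, and not the difference of marginal laws that
they expand. It is compatible with Theorem~\ref{Theo:Sharp} because the least
favorable laws there change with $n$ and $k$.

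\section{Application to Test}
\label{Sec:Test}

\subsection{Behavior under $H_0$}

Suppose $\delta\le\alpha$, and let $\hat t$ be the smallest $t$ such that at most
a fraction $\alpha-\delta$ of the reference subsets have $T_B>t$. If $T_A>\hat t$
then $p\le\alpha-\delta$. By Theorem~\ref{Theo:Universal},
\[
P(T_A\le\hat t\,)\ge1-\alpha .
\]
This prediction bound requires no moments, boundedness or monotonicity.

The subsets need not be enumerated. Draw $j$ of them independently, count those
with $T_B\ge T_A$, and reject if one plus this count is at most $\alpha(j+1)$. The
rejection probability is at most $E\chi(p)$, where
$\chi(s)=P\{1+\mathrm{Bin}(j,s)\le\alpha(j+1)\}$. The function $\chi$ is
nonincreasing, takes values in $[0,1]$, and has integral at most $\alpha$. So the
level is at most $\alpha+\delta$ for every $j$.

For i.i.d.\ data we can also measure the gain over disjoint blocks. Let $H_s$ be
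the cut with mean $s$ under the law of $(X_1,\dots,X_k)$, and put
\begin{equation}\label{Eq:nu}
g_s(x)=EH_s(x,X_2,\dots,X_k)-s,\qquad \nu(s)=kEg_s(X_1)^2\le s(1-s).
\end{equation}

\begin{proposition}\label{Prop:Conditional}
Fix $\alpha\in(0,1)$. Let the data be i.i.d., with $\lambda\to0$ and $\nu(\alpha)$
bounded away from $0$. Let $\tilde\alpha$ be $\alpha$, $\alpha-\delta$, or
$\hat\alpha$ with $h=\lambda^{3/5}$. Then the conditional false alarm rate
$\Pi=P(p\le\tilde\alpha\mid X_1,\dots,X_n,U')$ satisfies
\[
\frac{\Pi-\alpha}{\sqrt{\lambda\nu(\alpha)}}\ \longrightarrow\ \mathcal N(0,1)
\quad\text{in distribution.}
\]
\end{proposition}

Neither the guarantee nor the correction costs anything to first order. With
disjoint blocks and no ties, $\Pi$ has a Beta law with variance asymptotic to
$\lambda\alpha(1-\alpha)$. For a gaussian mean, $\nu(\alpha)\to\phi(z)^2$ as
$k\to\infty$. Blocks then need about $4.5$ times as many reference observations
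for the same precision at $\alpha=0.05$, and about $69$ times as many at the
three-sigma level $\alpha=0.00135$.

\subsection{Behavior under $H_1$}

Let the reference sample be i.i.d., and let the batch be independent of it with
an arbitrary law. Let $\mathcal B(s)$ be the power of the test $H_s$, which one
would use at level $s$ if the reference law were known. Hoeffding's inequality
for $U$-statistics, applied given the batch, yields
\[
P(p\le\alpha)\ge\mathcal B(\alpha-x)-e^{-2\lfloor n/k\rfloor x^2},\qquad0<x<\alpha .
\]
When $k/n$ is small, the batch size can therefore be chosen essentially as if the
reference law were known.

\subsection{Discussion of the Results}

\paragraph{About the level zero:} If the $T_B$ are distinct, two disjoint batches
cannot both have $p=0$. The theorem of \citet{EKR} then gives $P(p=0)\le k/N$.
Theorem~\ref{Theo:Universal} extends this phenomenon to all levels, and
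Theorem~\ref{Theo:Sharp} shows that its order changes on the way.

\paragraph{About randomization:} The term $hU'$ cannot simply be dropped from
\eqref{Eq:alphahat}. For $k=1$ and continuous data, $\hat v$ is deterministic and
the level would be a multiple of $1/(n+1)$. In the different setting of quantiles
of clustered data, \citet{Noonan} considers a candidate coverage correction that
is also half the derivative of a variance term, and shows that lattice effects
can defeat it. We do not claim that the exponent in \eqref{Eq:corrected} is
optimal.

\paragraph{About the statistic:} The function $T$ may be fitted on independent
data. Our results do not cover a $T$ fitted on the reference sample, and they
are informative only when $k/n$ is small.

\section{Proofs}
\label{Sec:Proofs}

Unless stated otherwise we work with a fixed population, as in
Section~\ref{Sec:K}. The letters $C$ and $c$ denote positive constants. They are
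absolute, except in Sections~\ref{Sec:ProofSharp} and \ref{Sec:ProofMean}, where
they may depend on $\alpha$, on $\eps$ and, in the latter, on the fixed law.

\subsection{Previous Results}

Let $\mathcal P_d$ be the span of the functions $B\mapsto\one\{I\subset B\}$ with
$|I|\le d$. Let $\mathcal V_d$ be the orthogonal complement of $\mathcal P_{d-1}$
in $\mathcal P_d$, with $\mathcal V_0$ the constants. The first lemma is classical;
see \citet{Lovasz} and \citet{GM}.

\begin{lemma}\label{Lem:Johnson}
Let $N\ge2k$. The spaces $\mathcal V_0,\dots,\mathcal V_k$ span all functions on
$\Omega$, and they are pairwise nonisomorphic irreducible representations of the
symmetric group. On $\mathcal V_d$ the operator $K$ is multiplication by
$(-1)^d\binom kd/\binom{N-k}d$. If $(B,B')$ is a uniform pair with
$|B\cap B'|=k-1$, and $f$ has components $f^{(d)}\in\mathcal V_d$, then
\[
\tfrac12E\{f(B)-f(B')\}^2=\sum_d\theta_d(N)\|f^{(d)}\|^2,\qquad
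\theta_d(N)=\frac{d(N+1-d)}{k(N-k)} .
\]
\end{lemma}

\begin{lemma}\label{Lem:Bennett}
Let $S$ be a sum of i.i.d.\ centered variables, each at most $b>0$, with
$\mathrm{Var}\,S\le s$. For $x>0$,
\[
P(S\ge x)\le\min\left\{\left(\frac{es}{bx}\right)^{x/b},\
\exp\left(-\frac{x^2}{2s+2bx/3}\right)\right\}.
\]
The same holds for sampling without replacement from a centered list, if $s$
bounds the variance of the sum drawn with replacement.
\end{lemma}

These are consequences of the inequality of \citet{Bennett}. The last assertion
follows from \citet[Theorem~4]{Hoeffding}.

\begin{lemma}\label{Lem:CS}
Let $X_1,\dots,X_n$ be independent. Let $W=\sum_i\xi_i$, where $\xi_i$ is a
centered function of $X_i$ and $EW^2=1$. Let $D$ be a square integrable function of
the $X_i$, and put $D_i=E[D\mid X_j,\,j\ne i]$. Then
\[
\sup_x|P(W+D\le x)-\Phi(x)|\le6.1\sum_iE|\xi_i|^3+(ED^2)^{1/2}
+\Big(\sum_iE(D-D_i)^2\Big)^{1/2}.
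\]
\end{lemma}

This is inequality (2.5) of \citet{CS}, followed by Cauchy--Schwarz. The last
lemma is a special case of the bound of \citet{Hoglund}.

\begin{lemma}\label{Lem:Hoglund}
Let $Z=\sum_{i\in A}y_i$, where $\sum_{i\le N}y_i=0$ and $EZ^2=1$. Then
$\sup_x|P(Z\le x)-\Phi(x)|\le C\max_i|y_i|$.
\end{lemma}

\subsection{New Results}

Write $v(f)$ for the squared norm of the projection of $f$ on $\mathcal V_1$. Put
$v(\beta)=v(f_\beta)$ and $\rho=(N-1)/n\in[1,1+\lambda]$.

\begin{lemma}\label{Lem:Linear}
Let $f:\Omega\to[0,1]$ have mean $\beta$ and projection $L$ on $\mathcal V_1$.
\begin{enumerate}
\item[(a)] $L(A)=\sum_{i\in A}a_i$, where $a_i=\rho\,(E[f(A)\mid i\in A]-\beta)$.
Moreover $\sum_ia_i=0$ and $\frac kN\sum_ia_i^2=\rho\,v(f)\le\rho/4$.
\item[(b)] $Kf=\beta-\lambda L+R$, with $\|R\|\le\lambda^2/2$.
\item[(c)] $P(\pm L\ge\rho t)\le(e/(4t))^t$ for $t>0$.
\item[(d)] $E[|L|Y]\le C(\ell\,EY+\lambda^2)$ for every random variable $Y$ with
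values in $[0,1]$.
\item[(e)] If $f\le f'\le1$, then $|v(f')-v(f)|\le C(\ell\,E[f'-f]+\lambda^2)$.
\end{enumerate}
\end{lemma}

\proofbegin An element of $\mathcal V_1$ has the form $\sum_{i\in A}a_i$ with
$\sum_ia_i=0$. Its variance is $\frac{kn}{N(N-1)}\sum_ia_i^2$, and its mean given
$i\in A$ is $a_i/\rho$. Since $f-\beta-L$ is orthogonal to each $\one\{i\in A\}$
and $\mathrm{Var}f\le1/4$, we get (a). By Lemma~\ref{Lem:Johnson}, the eigenvalue
of $K$ is $-\lambda$ for $d=1$ and has modulus at most $\lambda^2$ for $d\ge2$,
which gives (b). Lemma~\ref{Lem:Bennett} with $b=\rho$ and $s=\rho/4$ gives (c).
Hence
\[
E[|L|Y]\le2\rho\ell\,EY+E(|L|-2\rho\ell)_+
\le4\ell\,EY+4\int_{2\ell}^\infty t^{-t}dt ,
\]
and the integral is at most $C(2\ell)^{-2\ell}\le C\lambda^2$. This is (d). If
$L'$ is the projection of $f'$, then $v(f')-v(f)=\langle L+L',f'-f\rangle$, so (e)
follows from (d). \proofend

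For $n\ge2k$, let $v_A(f)$ be the quantity $v$ computed for the restriction of $f$
to the $k$-subsets of $A^c$. Lemma~\ref{Lem:Linear} applies there with $(n,n-k)$
in place of $(N,n)$. This at most doubles $\lambda$ and does not increase $\ell$.
Part (a) shows that $\hat v(\beta)=v_A(\hat f_\beta)$.

\begin{lemma}\label{Lem:Stable}
If $n\ge2k$, then $\|\hat v(\beta)-v(\beta)\|\le C\ell\lambda$ for all
$\beta\in[0,1]$.
\end{lemma}

\proofbegin We first show that
\begin{equation}\label{Eq:leak}
Ev_A(r)\le3\lambda^2\|r\|^2\qquad\text{for all }r\perp\mathcal P_1 .
\end{equation}
The left side is a permutation invariant quadratic form in $r$. By Schur's lemma
the $\mathcal V_d$ are orthogonal for this form, so we may assume
$r\in\mathcal V_d$ with $2\le d\le k$. The restriction of $r$ to $A^c$ has no
component above level $d$, and $\theta_j(n)$ increases with $j\le k$. A uniform set
$B$, or pair $(B,B')$, inside $A^c$ is unconditionally uniform in $[N]$. Applying
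Lemma~\ref{Lem:Johnson} in $A^c$ and averaging over $A$, we obtain
\[
\theta_d(N)\|r\|^2\le\theta_d(n)\|r\|^2-\{\theta_d(n)-\theta_1(n)\}\,Ev_A(r).
\]
This implies \eqref{Eq:leak}, because $n\ge4$ and
\[
1-\frac{\theta_d(N)}{\theta_d(n)}=\frac{k(k+1-d)}{n(n+1-d)}\le\lambda^2,\qquad
\frac{\theta_1(n)}{\theta_d(n)}\le\frac{n}{2(n-1)}\le\frac23 .
\]

Now write $f_\beta=\beta+L+r$ and $Y=\sum_{i\in A}a_i^2$. The restriction of $L$ is
linear, so $v_A(L)$ is its variance:
\[
v_A(L)=\frac{k(n-k)}{n(n-1)}\Big(\sum_{i\le N}a_i^2-Y-\frac{L(A)^2}{n}\Big).
\]
Since $L(A)^2\le kY$, Lemma~\ref{Lem:Linear}(a) gives $v_A(L)\le C$ and
$|v_A(L)-v(\beta)|\le C\lambda(1+Y)$. Also $EY^2\le(EY)^2+\rho^2EY\le C$. As
$v_A^{1/2}$ is a seminorm that vanishes on constants, and $v_A(f_\beta)\le1/4$, we
have $|v_A(f_\beta)-v_A(L)|\le Cv_A(r)^{1/2}$. With \eqref{Eq:leak}, this gives
$\|v_A(f_\beta)-v(\beta)\|\le C\lambda$.

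Finally, $\hat f_\beta$ and the restriction of $f_\beta$ are two cuts, so they are
ordered. Their means are $\beta$ and $Kf_\beta(A)$. By Lemma~\ref{Lem:Linear}(e),
\[
|\hat v(\beta)-v_A(f_\beta)|\le C\big(\ell\,|Kf_\beta(A)-\beta|+\lambda^2\big),
\]
and $\|Kf_\beta-\beta\|\le\lambda$. \proofend

\subsection{Proof of Theorem~\ref{Theo:Universal}}

The fraction $\zeta$ of $k$-sets that meet $A$ is at most $k^2/N$, and
\begin{equation}\label{Eq:overlap}
(1-\zeta)p\le u\le(1-\zeta)p+\zeta .
\end{equation}
Thus $|p-u|\le k\lambda$. Since $u$ is uniform, this gives the bound $k\lambda$.

If $\ell\le2$ then $\delta\ge1$, and there is nothing more to prove. Let
$\ell>2$, so that $\lambda<1/4$ and $\lambda\ell<1/2$. Put
$\eta=\lambda(\rho\ell+1/2)\le\lambda(\ell+1)$. Suppose that $p\le\alpha$ and
$u>\beta=\alpha+\eta$. Then $Kf_\beta(A)\le\beta-\eta$ by \eqref{Eq:mono}, so that
$L\ge\rho\ell$ or $|R|\ge\lambda/2$. Lemma~\ref{Lem:Linear} gives
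\[
P(p\le\alpha,\ u>\alpha+\eta)\le(e/4)^\ell\lambda+\lambda^2\le\lambda .
\]
Taking $\beta=\alpha-\eta$ gives the same bound for
$P(p\ge\alpha,\ u<\alpha-\eta)$. These events are empty if $\beta\notin[0,1]$.
Hence $P(p\le\alpha<u)$ and $P(u\le\alpha<p)$ are both at most
$\eta+\lambda\le\delta$. Their difference is $P(p\le\alpha)-\alpha$. \proofend

The proof also shows that, as $\lambda\to0$, uniformly in $\alpha$, $T$ and the
population,
\begin{equation}\label{Eq:local}
P(p\le\alpha,\ u>\alpha+\delta)+P(p\ge\alpha,\ u<\alpha-\delta)=o(\lambda).
\end{equation}

\subsection{Proof of Theorem~\ref{Theo:Sharp}}
\label{Sec:ProofSharp}

We bound $P(p\le\alpha)$ from above, and in our examples we bound $P(p<\alpha)$
from below. This proves both equivalences, since replacing $(T,U)$ by $(-T,1-U)$
turns $p$ into $1-p$. Fix $\eps\in(0,1)$. We use repeatedly that
$(C/t)^t=\lambda^{\theta+o(1)}$ when $t=\theta\ell$ with $\theta>0$ fixed.

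\paragraph{Upper bound for exchangeable data.} By \eqref{Eq:overlap},
$p\le\alpha$ implies $u\le\alpha+(1-\alpha)k\lambda$. This gives the bound with
$k$ in place of $m$, for both classes of laws. Next take $b=\rho(1-\alpha)$,
$t=(1+\eps)\ell$ and $\beta=\alpha+\lambda(bt+1)$. The coefficients of $f_\beta$
satisfy $a_i\le\rho(1-\beta)\le b$. By \eqref{Eq:mono} and
Lemma~\ref{Lem:Bennett},
\[
P(p\le\alpha)\le\beta+P(L\ge bt)+P(|R|\ge\lambda)
\le\beta+(C/t)^t+\lambda^2=\beta+o(\lambda).
\]
As $\eps$ is arbitrary, the excess is at most $(1+o(1))(1-\alpha)\lambda\ell$.

\paragraph{Upper bound for i.i.d.\ data.} Here we do not condition on the
population. With the notation \eqref{Eq:nu}, let $G(s)$ be the average of $H_s$
over the reference subsets. Given the batch and $U$, the cut appearing in
\eqref{Eq:p} agrees almost everywhere with $H_w$, where $w$ is its mean under the
true law. The variable $w$ is uniform and independent of the reference sample.
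Thus $p=G(w)$ almost surely, and
\begin{equation}\label{Eq:iid}
P(p\le\alpha)-\alpha=\int_0^1\big[P\{G(s)\le\alpha\}-\one\{s\le\alpha\}\big]ds .
\end{equation}

The Hoeffding decomposition reads $G(s)=s+W_s+D_s$, where
$W_s=\lambda\sum_{i\le n}g_s(X_i)$ has variance $\lambda\nu(s)$. The variance of
the part of order $d$ of $G(s)$ is that of the part of order $d$ of $H_s$,
multiplied by $\binom kd/\binom nd\le\lambda^d$. For $\lambda\le1/2$ we have
$d\lambda^d\le2\lambda^2$ when $d\ge2$, and so
\[
ED_s^2\le\lambda^2/4,\qquad
\sum_iE\big(D_s-E[D_s\mid X_j,\,j\ne i]\big)^2\le\lambda^2/2 .
\]
Since $|g_s|\le1$, Lemma~\ref{Lem:CS} gives, when $\nu(s)>0$,
\begin{equation}\label{Eq:BE}
\sup_x\Big|P\{G(s)-s\le x\}-\Phi\big(x/\sqrt{\lambda\nu(s)}\big)\Big|
\le C\sqrt{\lambda/\nu(s)} .
\end{equation}
(\citet{PCM} use Lemma~\ref{Lem:CS} in a similar way.) The variable
$\Lambda_s=\sum_{i\le k}g_s(X_i)$ is the orthogonal projection of $H_s$ on the
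centered additive functions, and $\nu(s)=E\Lambda_s^2$. Hence
\begin{equation}\label{Eq:Holder}
\big|\sqrt{\nu(s)}-\sqrt{\nu(s')}\big|\le\sqrt{|s-s'|}.
\end{equation}

Write $\nu_0=\nu(\alpha)$ and $x=|s-\alpha|$, so that $\nu(s)\le2\nu_0+2x$. Apply
Lemma~\ref{Lem:Bennett} to $W_s$ and Chebyshev's inequality to $D_s$. The modulus
of the integrand in \eqref{Eq:iid} is then at most
\begin{equation}\label{Eq:tail}
P\{|G(s)-s|\ge x\}\le2e^{-cx^2/(\lambda\nu_0)}+2e^{-cx/\lambda}
+\min(1,\lambda^2/x^2).
\end{equation}
The integral of this bound is at most $C(\sqrt{\lambda\nu_0}+\lambda)$. This is
$o(\lambda\ell)$ if $\nu_0\le\lambda\ell^{3/2}$, so assume
$\nu_0>\lambda\ell^{3/2}$.

Put $x_0=\ell^{2/3}\sqrt{\lambda\nu_0}$. Since $\log(1/\lambda)=o(\ell^{4/3})$,
\eqref{Eq:tail} shows that the range $x>x_0$ contributes $\mathcal O(\lambda)$ to
\eqref{Eq:iid}. Let $\nu_-$ and $\nu_+$ be the minimum and maximum of $\nu(s)$ for
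$x\le x_0$. As $x_0/\nu_0\le\ell^{-1/12}$, \eqref{Eq:Holder} gives
$\nu_\pm\sim\nu_0$. Using \eqref{Eq:BE} on the range $x\le x_0$, we get
\begin{equation}\label{Eq:main}
P(p\le\alpha)-\alpha=\int_0^{x_0}\left[
\Phi\Big(\frac{-x}{\sqrt{\lambda\nu(\alpha+x)}}\Big)-
\Phi\Big(\frac{-x}{\sqrt{\lambda\nu(\alpha-x)}}\Big)\right]dx
+\mathcal O(\lambda\ell^{2/3}).
\end{equation}

It remains to bound the growth of $\nu$. Let $b=1-\alpha+x_0$,
$t=(1+\eps)\ell/2$ and $\kappa=bt$. In our range $g_s\le b$, so for large $n$
Lemma~\ref{Lem:Bennett} gives
\[
E(\Lambda_s-\kappa)_+\le\int_t^\infty(C\nu_+/y)^y\,dy\le\nu_+\sqrt\lambda .
\]
The function $H_{\alpha+x}-H_{\alpha-x}$ takes values in $[0,1]$ and has mean $2x$.
Therefore
\[
\nu(\alpha+x)-\nu(\alpha-x)
=E\big[(\Lambda_{\alpha+x}+\Lambda_{\alpha-x})(H_{\alpha+x}-H_{\alpha-x})\big]
\le4\kappa x+2\nu_+\sqrt\lambda .
\]
By the mean value theorem, the integral in \eqref{Eq:main} is at most
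\[
\int_0^\infty\big(4\kappa x+2\nu_+\sqrt\lambda\big)\,
\frac{x}{2\sqrt\lambda\,\nu_-^{3/2}}\,
\phi\Big(\frac{x}{\sqrt{\lambda\nu_+}}\Big)dx
=(1+o(1))\kappa\lambda+\mathcal O(\lambda).
\]
All these estimates are uniform in $T$ and in the law. The excess is thus at most
$(1+o(1))(1-\alpha)\lambda\ell/2$.

\paragraph{Adverse populations.} Let $M=\lfloor(1-\eps)m\rfloor$, so that
$M\to\infty$. The observations will take the values $1$, $\frac12-M$ and $0$. We
take for $T$ the sum, which gives the same test as the mean. If $A$ contains $I$
ones and $J$ negative values, then $T_A=I-(M-\frac12)J$. For a population with
$r$ ones and $r'$ negative values, put
\[
\pi_0=P(T_A>\tfrac12),\qquad\pi_1=P(T_A\ge\tfrac12).
\]
Let $\mu_0=-\log(1-\alpha)$. Call the population \emph{adverse} if
\[
r\le(\mu_0+1)\frac Nk,\qquad r'\le\frac{2N}{kM},\qquad
\pi_0\le\alpha-\delta,\qquad\pi_1\ge\alpha+\delta .
\]
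We claim that, uniformly over adverse populations,
\begin{equation}\label{Eq:adverse}
P(p<\alpha)\ge\beta-o(\lambda),\qquad\text{where }
\beta=\alpha+(1-\eps)(1-\alpha)\lambda M .
\end{equation}

We have $\pi_0\le\beta\le\pi_1$. The coefficients $a_i$ of $f_\beta$ take three
values $a_+,a_-,a_0$, according to the sign of $x_i$, and each has modulus at
most $2$. A set that contains a one and no negative value has $f_\beta=1$. Hence
$a_+\ge\rho(1-2/M-\beta)=1-\alpha-o(1)$. From $\sum_ia_i=0$ we get
$|a_0|\le2(r+r')/(N-r-r')=\mathcal O(1/k)$. If $T_A=\frac12$, then $J\ge1$ and
$I\ge(M-\frac12)J$, so that
\[
L(A)\ge J\{(M-\tfrac12)a_+-2\}-\mathcal O(1)\ge(1-\alpha-o(1))M .
\]
The event $\alpha-\delta<u<\beta$ forces $T_A=\frac12$. On this event, for large
$n$,
\[
p\le\beta-\lambda L(A)+R(A)<\alpha
\]
unless $R(A)\ge\lambda$, which has probability at most $\lambda^2$. The event
$u<\alpha-\delta$ is handled by \eqref{Eq:local}. This proves \eqref{Eq:adverse}.

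\paragraph{Lower bound for exchangeable data.} It suffices to find one adverse
population and to list it in random order. Take $r'=\lfloor N/(kM)\rfloor$ and
put $Q=(\pi_0+\pi_1)/2$. Then
\[
P(I\ge1)-1/M\le Q\le P(I\ge1),
\]
so $Q=1-e^{-kr/N}+o(1)$ uniformly for $r\le(\mu_0+1)N/k$. Turning a zero into a one
changes $Q$ by at most $k/N$. We can therefore choose $r$ with
$|Q-\alpha|\le\lambda$, and then $kr/N\to\mu_0$. The event $\{I=M,\,J=1\}$ gives
\begin{equation}\label{Eq:atom}
\pi_1-\pi_0\ge\binom kM(k-M)\Big(\frac{r-M}{N}\Big)^M\frac{r'}{N}
\Big(1-\frac{r+r'}{n}\Big)^k\ge M^{-M}e^{-CM}.
\end{equation}
Here we used $\binom kM\ge(k/M)^M$, $k-M\ge\eps k$ and $M\le\ell=o(N/k)$. Since
$M\le(1-\eps)\ell$, the last bound is at least $\lambda^{1-\eps+o(1)}$, which is
much larger than $\delta$. So the population is adverse.

\paragraph{Lower bound for i.i.d.\ data.} Give the values $1$ and $\frac12-M$
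the probabilities $\mu/k$ and $1/(kM)$. Now $r,r',\pi_0,\pi_1$ are random. As
before, $EQ=1-e^{-\mu}+o(1)$ for bounded $\mu$. By continuity we can choose
$\mu\to\mu_0$ with $EQ=\alpha$. The trinomial version of \eqref{Eq:atom}, with
$M\le(1-\eps)\ell/2$, gives
\[
E(\pi_1-\pi_0)\ge M^{-M}e^{-CM}\ge\lambda^{(1-\eps)/2+o(1)} .
\]
This is much larger than $\sqrt\lambda$, while $\pi_0$ and $\pi_1$ are
$U$-statistics with variance at most $k/(4N)$. The counts $r$ and $r'$ are
binomial with diverging means. By Chebyshev's inequality, the population is
adverse with probability $1-o(1)$. For the other populations,
Theorem~\ref{Theo:Universal} gives $P(p<\alpha)\ge\alpha-\mathcal O(\lambda M)$.
Averaging, we obtain $P(p<\alpha)\ge\beta-o(\lambda M)$. Letting $\eps\to0$
completes both lower bounds. \proofend

\subsection{Proof of Theorem~\ref{Theo:Correction}}

By increasing $C$ we may assume that $\lambda$ is small. For a fixed population,
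put $\Psi(\beta)=E(\beta-p)_+=\int_0^\beta P(p\le s)\,ds$.

\begin{proposition}\label{Prop:Integrated}
For all $\beta\in[0,1]$,
\[
\big|\Psi(\beta)-\tfrac12\beta^2-\tfrac12\lambda v(\beta)\big|
\le C\ell^2\lambda^2 .
\]
\end{proposition}

\proofbegin Let $A'$ be a uniform $k$-subset of $A^c$. Let $u'$ be its permutation
$p$-value in the whole population, with independent tie breaking. Then
$p=P(u'\le u\mid A,U)$. The pair $(u,u')$ is exchangeable and has no ties, so
\[
E[p\,\one\{u\le\beta\}]=\tfrac12P(u\le\beta,\ u'\le\beta)
=\tfrac12\langle f_\beta,Kf_\beta\rangle .
\]
By Lemma~\ref{Lem:Linear}(b),
\[
E[(\beta-p)\one\{u\le\beta\}]
=\tfrac12\beta^2+\tfrac12\lambda v(\beta)+\mathcal O(\lambda^2).
\]
The left side differs from $\Psi(\beta)$ by $E[|\beta-p|\one_\Gamma]$, where
$\Gamma=\{u\le\beta<p\}\cup\{p\le\beta<u\}$. Theorem~\ref{Theo:Universal} gives
$P(\Gamma)\le2\delta$. On $\Gamma$, \eqref{Eq:mono} places $p$ between $\beta$ and
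$Kf_\beta(A)$, so that $|\beta-p|\le\lambda|L|+|R|$. By
Lemma~\ref{Lem:Linear}(d), the difference is at most
$C\lambda(\ell\delta+\lambda^2)+\lambda^2$. \proofend

This proposition and Lemma~\ref{Lem:Stable}, averaged over the population, give
\eqref{Eq:integrated}.

For \eqref{Eq:corrected}, write $\hat\alpha=\alpha-\hat\omega+hU'$. Define $\omega$
like $\hat\omega$, with $v$ in place of $\hat v$. Given the population, $\omega$ is
a constant. By Lemma~\ref{Lem:Linear}(e),
\begin{equation}\label{Eq:omega}
\max(|\omega|,|\hat\omega|)\le C\ell\lambda\le h .
\end{equation}
Put $\chi(y)=P(y\le\alpha+hU')$, so that $P(p\le\hat\alpha)=E\chi(p+\hat\omega)$.
Proposition~\ref{Prop:Integrated} gives
\begin{align*}
E\chi(p+\omega)&=\frac{\Psi(\alpha-\omega+h)-\Psi(\alpha-\omega-h)}{2h}\\
&=\alpha-\omega+\frac{\lambda}{4h}\{v(\alpha-\omega+h)-v(\alpha-\omega-h)\}
+\mathcal O(\ell^2\lambda^2/h).
\end{align*}
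By Lemma~\ref{Lem:Linear}(e) and \eqref{Eq:omega}, removing $\omega$ from the
arguments of $v$ changes each value by $\mathcal O(\ell^2\lambda)$. Hence
$E\chi(p+\omega)=\alpha+\mathcal O(\ell^2\lambda^2/h)$.

The function $\chi$ is Lipschitz with constant $1/(2h)$, and
$\chi(p+\hat\omega)=\chi(p+\omega)$ unless $|p-\alpha|\le2h$. By
Theorem~\ref{Theo:Universal}, that event has probability at most
$4h+2\delta\le Ch$. Cauchy--Schwarz and Lemma~\ref{Lem:Stable} now give
\[
E|\chi(p+\hat\omega)-\chi(p+\omega)|\le Ch^{-1/2}\|\hat\omega-\omega\|
\le C\ell\lambda^2h^{-3/2}.
\]
Adding the two errors and averaging over the population ends the proof. \proofend

\subsection{Proof of Theorem~\ref{Theo:Mean}}
\label{Sec:ProofMean}

Center and rescale the population to values $y_i$ such that
$Z=\sum_{i\in A}y_i$ has mean $0$ and variance $1$. Put $\gamma=\max_i|y_i|$, with
$\gamma=\infty$ for a constant population. Fix $0<\eta<(a/2-1/q)/2$. By Markov's
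inequality, $\max_i|X_i|\le n^{1/q+\eta}$ outside an event of probability
$\mathcal O(n^{-\eta})$. The law gives positive mass to two separated intervals,
so the empirical variance is bounded below outside an exponentially unlikely
event. Thus $P(\gamma>n^{-\eta})=\mathcal O(n^{-\eta})$. By
Theorem~\ref{Theo:Universal}, such populations contribute
$\mathcal O(n^{-\eta}\ell\lambda)=o(\lambda)$ to the error. From now on we fix a
population with $\gamma\le n^{-\eta}$.

Let $|\beta-\alpha|\le\delta$ and $z_\beta=\Phi^{-1}(1-\beta)$. We show that the
linear part $L$ of $f_\beta$ is close to $\phi(z_\beta)Z$. For any function
$\psi(Z)$ with values in $[0,1]$, Lemma~\ref{Lem:Linear}(a) shows that its
coefficients satisfy
\begin{equation}\label{Eq:swap}
a_i-a_j=E[\psi(Z'+y_i)-\psi(Z'+y_j)],
\end{equation}
where $Z'$ is the sum over a uniform $(k-1)$-subset of $[N]\setminus\{i,j\}$.
Indeed, the sets that contain both indices cancel, and
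$P(j\notin A\mid i\in A)=1/\rho$. Reading both samples from one random ordering of
$[N]$ couples them with $|Z-Z'|\le3\gamma$. By Lemma~\ref{Lem:Hoglund}, the laws
of $Z$ and of $Z'+y$, for $|y|\le\gamma$, are within Kolmogorov distance $C\gamma$
of $\Phi$.

Applied to the cut $f_\beta$, \eqref{Eq:swap} gives $|a_i-a_j|\le C\gamma$. So
$D=L-\phi(z_\beta)Z$ has coefficients bounded by $C\gamma$. Next put
$\tau=\sqrt\gamma$. Let $\psi$ rise linearly from $0$ at $z_\beta-\tau$ to $1$ at
$z_\beta+\tau$, and be constant on either side. The threshold of $f_\beta$ is
$z_\beta+\mathcal O(\gamma)$, so $\|f_\beta-\psi(Z)\|^2\le C\tau$. For this $\psi$,
the right side of \eqref{Eq:swap} equals
\[
\int_{y_j}^{y_i}\frac{P(|Z'+y-z_\beta|\le\tau)}{2\tau}\,dy
=(y_i-y_j)\{\phi(z_\beta)+\mathcal O(\tau)\}.
\]
The variance of a linear function is a fixed multiple of $\sum_{i,j}(a_i-a_j)^2$.
The linear part of $\psi(Z)$ is therefore within $C\tau$ of $\phi(z_\beta)Z$ in
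norm. Projection is a contraction, so $\|D\|^2\le C\tau$. For fixed $\eps>0$,
Lemma~\ref{Lem:Bennett} now gives
\[
P(|D|\ge\eps)\le2e^{-c/\tau}=o(1/n).
\]
We also have $P(|R|\ge\eps\lambda)=\mathcal O(\lambda^2)$.

By Lemma~\ref{Lem:Hoglund}, $|u-1+\Phi(Z)|\le C\gamma$. So $Z=z+o(1)$ on the event
$|u-\alpha|\le\delta$. On this event, apart from a set of probability $o(\lambda)$,
\[
|Kf_\beta(A)-\beta+\lambda z\phi(z)|<3\eps\lambda .
\]
Apply this to $\beta_\pm=\alpha+\lambda\{z\phi(z)\pm3\eps\}$, and use
\eqref{Eq:mono} and \eqref{Eq:local}. Outside an event of probability $o(\lambda)$,
$u\le\beta_-$ implies $p<\alpha$, and $u\ge\beta_+$ implies $p>\alpha$. Hence
\[
\beta_--o(\lambda)\le P(p\le\alpha)\le\beta_++o(\lambda).
\]
The estimates are uniform over the populations retained and over compact sets of
$\alpha$, and $\eps$ is arbitrary. \proofend

\subsection{Proof of Proposition~\ref{Prop:Conditional}}

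Since $p=G(w)$, the rate $\Pi$ is the Lebesgue measure of
$\{s:G(s)\le\tilde\alpha\}$. As $G$ is nondecreasing,
\[
P(\Pi>s)\le P\{G(s)\le\tilde\alpha\}\le P(\Pi\ge s).
\]
In all three cases $|\tilde\alpha-\alpha|$ is bounded by a deterministic
$o(\sqrt\lambda)$; for $\hat\alpha$ this follows from \eqref{Eq:omega}. Take
$s=\alpha+y\sqrt{\lambda\nu(\alpha)}$ with $y$ fixed. By \eqref{Eq:BE} and
\eqref{Eq:Holder}, the middle term tends to $\Phi(-y)$. \proofend

\end{document}
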